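\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{informal}{Theorem}
\renewcommand{\theinformal}{\Alph{informal}}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathrm D}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\title{\textbf{On the Departure from Loss Plateaus in Neural Networks: Global Convergence from Almost Every Initialization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training loss of a neural network often stalls on a plateau, and it is rarely known whether it will fall again. We study this question for gradient flow on two-layer networks with $n$ inputs of equal norm, arbitrary labels and width at least $2n$. For a class of activations that includes $\erf$, $\arctan$ and $\sin$, almost every bounded trajectory converges to zero loss at an exponential rate. For $\erf$ and $\arctan$, failure requires that all but $2n-1$ hidden weight vectors tend to infinity. For $\sinh$, and for the exponential with biases, almost every trajectory converges to zero loss, with no boundedness assumption. The results hold at every initialization scale and in every input dimension. The class is exact: every other nonpolynomial analytic activation, including $\tanh$, has attracting plateaus at every width on some data set. The main tool is a new saddle-avoidance theorem that applies to degenerate saddles and to saddles at infinity.
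\end{abstract}

\section{Introduction}

Loss curves often alternate between long flat stretches and sudden drops \cite{SS,FA}. While the curve is flat, the loss does not reveal whether training has stalled for good. Showing that it has not is the global convergence problem for neural networks.

What is known depends on the initialization. At large scale, a wide network stays close to a kernel method and its loss decays exponentially \cite{JGH,DZPS}. At the mean-field scale, the general theorems give optimality in the infinite-width limit, provided that the flow converges \cite{CB,PPP}. At small scale, Chen, Luo and Wang \cite{CLW} analyze an initial plateau, an initial descent and a much longer secondary plateau. Their account of how the secondary plateau ends is heuristic, and they do not treat later stages.

There are two obstacles to going further. First, arbitrarily wide networks can have suboptimal local minima \cite{DLS}. Second, the saddles that slow training down may be degenerate. On the secondary plateau, for example, the hidden weights are close to the origin, where the second derivative of the activation vanishes. The strict saddle theorem \cite{LSJR,PP} says nothing about a saddle whose Hessian is positive semidefinite.

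In this work, we remove both obstacles for normalized inputs and an explicit class of activations. For these activations, every neuron moves in a potential that solves an elliptic equation, so it cannot be confined from all sides. We then prove that gradient flow almost surely detects an instability of this kind, even when the instability fades like $1/t$. The argument treats all plateaus at once and does not need to locate them.

\section{Main Results and Related Works}
\subsection{Main results}

We train both layers of $f_\theta(x)=\sum_{k=1}^m a_k\sigma(w_k^\T x)$ by gradient flow on the square loss. The $n$ inputs have equal norm, no two are parallel, and the labels are arbitrary. We call $\sigma$ \emph{elliptic} if it is not a polynomial and solves, on $\R$,
\begin{equation}\label{eq:ode}
(1+c_2z^2)\,\sigma''(z)=c_1z\,\sigma'(z)+c_0\,\sigma(z),\qquad c_2\ge0,\quad c_0,c_1\in\R .
\end{equation}
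Table~\ref{tab} gives examples. Up to a constant factor, the first four are tanh-like in the sense of \cite{CLW}.

\begin{table}[h]
\centering
\begin{tabular}{@{}lcccccc@{}}
\toprule
$\sigma(z)$&$\erf z$&$\arctan z$&$z/\sqrt{1+z^2}$&$\sin z$&$z+\sqrt{1+z^2}$&$\sinh z,\ e^z$\\
\midrule
$(c_2,c_1,c_0)$&$(0,-2,0)$&$(1,-2,0)$&$(1,-3,0)$&$(0,0,-1)$&$(1,-1,1)$&$(0,0,1)$\\
\bottomrule
\end{tabular}
\caption{Some elliptic activations.}\label{tab}
\end{table}

\begin{itemize}[wide,labelindent=0pt]
\item \textbf{Plateau Stage}: Our first result holds for general gradient flows. It limits the negative curvature that a typical trajectory can carry at late times.
\begin{informal}[Special case of Theorem~\ref{thm:saddle}: Degenerate saddles]
Let $L$ be real analytic. For almost every initial point whose gradient trajectory $\theta(t)$ is bounded,
\[
\lim_{t\to\infty}t\,\lambda_{\min}\big(\nabla^2L(\theta(t))\big)\ge0 .
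\]
\end{informal}
The strict saddle theorem is this statement without the factor $t$. Theorem~\ref{thm:saddle} also covers unbounded trajectories, and it bounds the number of eigenvalues of size $o(1/t)$.

\item \textbf{Final Descent Stage}: Our main result follows by combining Theorem~\ref{thm:saddle} with Eq.~\eqref{eq:ode}.
\begin{informal}[Informal statement of Theorem~\ref{thm:main}: Global convergence]
Let $\sigma$ be elliptic and $m\ge2n$. From almost every initialization, the parameters either tend to infinity or converge exponentially to a point of zero loss. For $\erf$ and $\arctan$, the first alternative requires $\norm{w_k}\to\infty$ for all but $2n-1$ neurons. For $\sinh$, and for the exponential with biases, it does not occur.
\end{informal}
In particular, this holds with probability one under the initialization $N(0,m^{-2\alpha})$ of \cite{CLW}, for every $\alpha$. An $\erf$ or $\arctan$ network almost surely cannot stay on the secondary plateau, or any later one, while $2n$ of its hidden weight vectors remain bounded.

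\item \textbf{Permanent Plateaus}: The condition on the activation cannot be weakened.
\begin{informal}[Informal statement of Theorem~\ref{thm:converse}: Necessity]
If an analytic, nonpolynomial activation is not elliptic, then on some normalized data set, at every width, an open set of initializations converges to positive loss.
\end{informal}
\end{itemize}

The proofs of Theorems~\ref{thm:saddle} and \ref{thm:main} use the non-oscillation theorem of the recent preprint \cite{NO}, which is accompanied by a Lean formalization. Appendix~\ref{app} states it, together with the other results that we quote.

\subsection{Related Works}
\begin{itemize}[wide,labelindent=0pt]
\item \textbf{Global convergence}: Guarantees outside the kernel regime exist for linear networks \cite{BRTW}, for quadratic activations \cite{DL}, and for linearly independent inputs \cite{CVB}, which forces $n\le d$. For general data, the mean-field theorems \cite{CB,PPP} assume convergence of the flow and give no explicit width. Networks of width at least $n$ have no spurious valleys \cite{VBB}, but this does not exclude local minima \cite{DLS}. The definable dichotomy of \cite{KGDJ} gives convergence to a critical point or divergence, and does not identify the critical point. We know of no earlier theorem that gives zero loss from almost every initialization for a nonpolynomial activation, arbitrary labels and $n$ arbitrarily large compared with $d$.

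\item \textbf{Origins of the ideas}: The matrices $S_k$ below are rescaled versions of the neuron-splitting matrices of Fukumizu and Amari \cite{FA}. The local minima in Section~\ref{sec:converse} arise by their mechanism; see also \cite{DLS}. Panigrahy et al.~\cite{PRSZ} used Earnshaw's theorem to analyze teacher--student learning with specially designed activations, and Nitta \cite{Ni} found a related instability in complex-valued networks. Our comparison of volume growth with a count of itineraries is modeled on Ma\~n\'e's proof of Pesin's formula \cite{Ma}. Controlling fast modes through higher time derivatives goes back to Kreiss \cite{Kr}.
\end{itemize}

Section~\ref{sec:prelim} sets up the problem and explains the mechanism. Sections~\ref{sec:saddle}, \ref{sec:main} and \ref{sec:converse} prove the three theorems in turn, and Section~\ref{sec:summary} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
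\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $u^i$ for the $i$-th entry of a vector, and $\norm{\cdot}$ for Euclidean and operator norms. ``Almost every'' refers to Lebesgue measure. The operator $\D=t\,\frac{d}{dt}$ differentiates with respect to $\log t$. ``Definable'' means definable in an o-minimal structure on the real field, and ``eventually'' means for all large $t$.

\subsection{Problem formulation}
Given inputs $x_1,\dots,x_n\in\R^d$ and labels $y\in\R^n$, put $r^i(\theta)=y^i-f_\theta(x_i)$ and $R(\theta)=\frac12\norm{r(\theta)}^2$. For any $r\in\R^n$, define
\[
h_r(w)=\sum_{i=1}^n r^i\sigma(w^\T x_i).
\]
The gradient flow $\dot\theta=-\nabla R(\theta)$ reads
\begin{equation}\label{eq:flow}
\dot a_k=h_r(w_k),\qquad \dot w_k=a_k\nabla h_r(w_k),\qquad r=r(\theta).
\end{equation}
Since $\dot R=-\norm{\dot\theta}^2$, we have $\norm{\theta(t)-\theta(0)}^2\le tR(\theta(0))$, so solutions exist for all $t\ge0$.

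\begin{assump}[Normalized inputs]\label{as:data}
We have $\norm{x_i}=\varrho>0$ for all $i$, and $x_i\ne\pm x_j$ for $i\ne j$.
\end{assump}

\begin{rmk}
Any distinct inputs satisfy Assumption~\ref{as:data} after the coordinate $(\varrho^2-\norm{x_i}^2)^{1/2}$ is appended, for $\varrho$ large. Biases correspond to appending a constant coordinate, which preserves the assumption. We say that the network \emph{has biases} if some $v_0$ satisfies $v_0^\T x_i=1$ for all $i$.
\end{rmk}

\begin{lem}[Elliptic equation]\label{lem:pde}
Let $\sigma$ be elliptic and let Assumption~\ref{as:data} hold. For $r\ne0$, the function $h_r$ is analytic and not identically zero. With $G(w)=\varrho^{-2}\mathrm{Id}+c_2ww^\T$,
\begin{equation}\label{eq:pde}
\tr\big(G(w)\nabla^2h_r(w)\big)=c_1w^\T\nabla h_r(w)+c_0h_r(w).
\end{equation}
\end{lem}
\begin{proof}
We have $x_i^\T G(w)x_i=1+c_2(w^\T x_i)^2$, so Eq.~\eqref{eq:pde} follows from Eq.~\eqref{eq:ode}. Solutions of Eq.~\eqref{eq:ode} are analytic. If $h_r\equiv0$, its Taylor series gives $\sum_ir^i(w^\T x_i)^l\equiv0$ for infinitely many $l$. Taking $w=x_j/\varrho^2$ and $l\to\infty$ gives $r^j=0$.
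\end{proof}

\subsection{Asymptotics along a trajectory}
Let $L$ be smooth and definable on an open set $U\subset\R^N$, and let $\theta:[0,\infty)\to U$ solve $\dot\theta=-\nabla L(\theta)$. An \emph{observable} is a function that eventually has the form $g(t,\theta(t))$ with $g$ definable.

\begin{lem}[Observables]\label{lem:hardy}
Given finitely many definable sets that cover the curve $(t,\theta(t))$, it eventually stays in one of them. Moreover, for every observable $g$:
\begin{enumerate}[label=(\roman*)]
\item $g$ is eventually $C^l$ for each $l$, eventually has constant sign, and has a limit in $[-\infty,\infty]$. Also $\D g$ is an observable.
\item If $g$ is bounded, then $\D^lg\to0$ for all $l\ge1$.
\item If $1\le|g|\le t^C$, then $\D g/g$ has a finite limit. Every $g$ of polynomial growth satisfies $\D^lg=O(1+|g|)$.
\end{enumerate}
\end{lem}
\begin{proof}
The curve $(t,\theta(t))$ is a gradient trajectory of $(\tau,\theta)\mapsto L(\theta)-\tau$. Fact~\ref{f:no} therefore gives the first claim and the constancy of signs. Partition the domain into $C^l$ cells on which $g$ is $C^l$. The curve eventually stays in one cell, and there $\dot g$ is a definable directional derivative. So $\D g$ is an observable and $g$ is eventually monotone, which proves (i). For (ii), a nonzero limit of $\D g$ would make $g$ unbounded; now iterate. For (iii), an infinite limit of $\D g/g=\D\log|g|$ would contradict $0\le\log|g|\le C\log t$. Together with (ii), this gives $\D g=O(1+|g|)$ for every $g$ of polynomial growth, and we iterate again.
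\end{proof}

Put $M(t)=-t\nabla^2L(\theta(t))$. The linearized flow is
\begin{equation}\label{eq:lin}
\D\xi=M\xi .
\end{equation}
Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $M$, and choose orthonormal eigenvectors $e_1,\dots,e_N$ definably. All of these have limits, by Lemma~\ref{lem:hardy}. For $\mu\in\R$, define
\[
E_\mu=\operatorname{span}\{\lim e_i(t):\ \mu_i(t)\to\mu\}.
\]
We call the trajectory \emph{tempered} if $\norm{\theta(t)}$ and $\norm{M(t)}$ grow at most polynomially.

\subsection{Why plateaus end: an intuitive discussion}
Suppose that the loss stays positive. The neurons slow down, so they approach the zero set of $h_r$. This set is a hypersurface, and to drive a positive volume of initializations into it, the flow must contract at least one direction for each neuron.

By Eqs.~\eqref{eq:flow} and \eqref{eq:pde}, the matrix $a_k\nabla^2h_r(w_k)$ of a slow neuron has weighted trace close to zero. It can contract one direction only by expanding another. The neurons interact only through the $n$ residuals, so the interaction can supply or correct only $n$ directions. Another $n-1$ degrees of freedom come from the choice of the hypersurface. With $2n$ neurons, this is not enough.

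The difficulty is that these rates may all tend to zero, at different speeds. A nonlinear flow might then fold a set many times, and fit it into a thin region without contracting it locally. The next section rules this out.

\section{Plateau Stage}\label{sec:saddle}

\begin{thm}[Degenerate saddles]\label{thm:saddle}
Let $L$ be smooth and definable on an open set $U\subset\R^N$. Let $\pi$ be an orthogonal projection, and let $\gamma,\kappa\ge0$. Let $(Z_t)$ be a Borel family of sets such that $Z_t$ can be covered by $O(t^\kappa)$ balls of radius $t^{-\gamma}$. For almost every initial point with a tempered trajectory, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\lim\mu_1(t)<+\infty$.
\item If $\pi\theta(t)\in Z_t$ eventually, then
\begin{equation}\label{eq:entropy}
(\mu+\gamma)\dim\pi E_\mu\le\kappa\qquad\text{for every }\mu\in\R.
\end{equation}
\end{enumerate}
\end{thm}

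\begin{rmk}\label{rmk:slow}
Let $Z_t$ be the ball of radius $(\log t)^2$, take $\gamma=0$, and let $\kappa\downarrow0$ along a sequence. For almost every tempered trajectory with $\norm{\pi\theta(t)}=O(\log t)$, we obtain $\pi E_\mu=0$ for all $\mu>0$. Theorem~A is the case $\pi=\mathrm{Id}$, since an analytic function is definable on each ball.
\end{rmk}

\subsection{Separation of time scales}
Suppose that (i) fails on a set $A$ of positive measure, or that (i) holds and (ii) fails on such a set. We identify trajectories with their positions at any fixed time, which preserves null sets. The sets below are obtained from Borel sets by a quantifier over $t$ and countable operations, so they are Lebesgue measurable.

To \emph{shrink} $A$ is to replace it by a subset of positive measure. This lets us fix any datum that has countably many possible values. In particular, finitely many conditions that hold eventually on each trajectory may be assumed to hold on all of $A$ for $t\ge T$, with a common $T\ge1$.

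Put $\lambda_0=\mu_1$ if (i) fails, and $\lambda_0=1$ otherwise. Let $\cI_0=\{i:\mu_i=O(\lambda_0)\}$. The remaining eigenvalues are negative. Group their indices into sets $\cI_1,\dots,\cI_J$ by increasing order of magnitude, and put $\lambda_j=|\mu_i|$ for one $i\in\cI_j$. Thus $\lambda_{j-1}=o(\lambda_j)$, and $J=0$ is allowed. After shrinking, these choices are the same throughout $A$, and there is a constant $C_0$ such that, for $t\ge T$,
\begin{equation}\label{eq:scales}
\begin{gathered}
1\le\lambda_0\le\dots\le\lambda_J,\qquad \norm{\theta(t)}\le t^{C_0},\\
|\D^l\mu_i|\le C_0\lambda_j\ \ (i\in\cI_j,\ 0\le l\le J+1),\qquad
\mu_i\le-\lambda_j/C_0\ \ (i\in\cI_j,\ j\ge1).
\end{gathered}
\end{equation}

Let $P_j(t)$ be the orthogonal projection onto $\operatorname{span}\{e_i(t):i\in\cI_j\}$, and put $P_{J+1}=0$. On each trajectory, the pair $(P_0,MP_0/\lambda_0)$ has a limit. Choose one trajectory in $A$ whose limit $(P,B)$ lies in the support of the distribution of these limits. Now let $\eps>0$ be small. After shrinking, for $t\ge T$,
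\begin{equation}\label{eq:ref}
\norm{P_0-P}\le\eps,\qquad\norm{MP_0/\lambda_0-B}\le\eps,\qquad\lambda_{j-1}\le\eps\lambda_j\quad(1\le j\le J).
\end{equation}
We also arrange that, for $t\ge T$, we have $\lambda_0\ge1/\eps$ if (i) fails, and $\pi\theta(t)\in Z_t$ otherwise. In this section, the constants $C$, $c$ and $K$ never depend on $\eps$.

For a large constant $K$, define weights
\[
W_{-1}=0,\qquad W_0=1,\qquad W_j=K^{J+2-j}\lambda_{j-1}W_{j-1}\quad(1\le j\le J+1).
\]
For a smooth curve $\xi$, define the time-dependent quantity
\[
[\xi]=\max_{0\le j\le J+1}\norm{\D^j\xi}/W_j .
\]
The weights are chosen so that the $j$-th derivative sees only the $j$-th time scale.

\begin{prop}[Linearized dynamics]\label{prop:lin}
There are $K$ and $c>0$ such that, after shrinking, every solution of Eq.~\eqref{eq:lin} satisfies, for $t\ge T$,
\begin{equation}\label{eq:L1}
\norm{(1-P_0)\xi}\le\eps[\xi],\qquad\norm{(1-P_j)\D^j\xi}\le\tfrac14W_j[\xi]\quad(1\le j\le J+1).
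\end{equation}
If $1\le j\le J$ and $\norm{\D^j\xi}\ge\frac12W_j[\xi]$, then also
\begin{equation}\label{eq:L2}
\langle\D^j\xi,\D^{j+1}\xi\rangle\le-c\,W_jW_{j+1}[\xi]^2 .
\end{equation}
\end{prop}

\begin{proof}
Normalize so that $[\xi]=1$ at the time considered. Put $Q=(e_1,\dots,e_N)$, $\zeta=Q^\T\xi$ and $u_j=Q^\T\D^j\xi$. Since $\D^lQ\to0$ for $l\ge1$, the Leibniz rule gives $\D^j\zeta=u_j+o(W_{j-1})$. Apply $\D^j$ to
\[
\D\zeta=\operatorname{diag}(\mu_i)\,\zeta+(\D Q)^\T Q\,\zeta
\]
and use Eq.~\eqref{eq:scales}. For $0\le j\le J$ and $i\in\cI_p$, we obtain
\begin{equation}\label{eq:rec}
u_{j+1}^i=\mu_iu_j^i+O(\lambda_pW_{j-1})+o(W_j).
\end{equation}
All errors are uniform in $\xi$, and the constants in $O(\cdot)$ do not depend on $K$.

If $p<j\le J+1$, then Eq.~\eqref{eq:rec} with $j-1$ in place of $j$ gives
$u_j^i=O(\lambda_{j-1}W_{j-1})=O(W_j/K)$. If also $j\le J$, then Eq.~\eqref{eq:rec} gives $u_{j+1}^i=o(\lambda_jW_j)$.

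If $p>j\ge0$, we solve Eq.~\eqref{eq:rec} for $u_j^i$. Since $W_{j+1}/\lambda_p=o(W_j)$, this gives $u_j^i=O(W_{j-1})+o(W_j)$. As $W_{j-1}\le W_j/K$, these two cases prove Eq.~\eqref{eq:L1} for large $K$.

Finally, let $1\le j\le J$. The weights satisfy $W_{j-1}W_{j+1}\le\lambda_jW_j^2/K$. Use the bounds above for $p\ne j$, and Eq.~\eqref{eq:rec} for $p=j$. Summing over $i$ gives
\[
\langle u_j,u_{j+1}\rangle\le-\frac{\lambda_j}{C_0}\norm{P_j\D^j\xi}^2+\big(O(1/K)+o(1)\big)\lambda_jW_j^2 .
\]
If $\norm{\D^j\xi}\ge W_j/2$, then $\norm{P_j\D^j\xi}\ge W_j/4$ by Eq.~\eqref{eq:L1}. Fixing a large $K$ proves Eq.~\eqref{eq:L2}.
\end{proof}

\subsection{Pairs of trajectories}
We now transfer these estimates to differences of two trajectories, which need not be close.

\begin{prop}[Differences are almost tangent]\label{prop:chord}
After shrinking, for each $t_1\ge T$ the set $A$ splits into $O(t_1^\eps)$ measurable classes with the following property. Let $\theta,\tilde\theta$ belong to one class, and put $\Delta=\tilde\theta-\theta$. For each $t\in[T,t_1]$, some solution $\xi$ of Eq.~\eqref{eq:lin} along $\theta$ satisfies
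\begin{equation}\label{eq:chord}
[\Delta-\xi]\le\eps[\Delta]\qquad\text{at time }t.
\end{equation}
Here the weights are those of $\theta$.
\end{prop}

\begin{proof}
\emph{Step 1: fixed weights.} Let $X_j(t,\theta)$ be the value of $\D^j\theta$ on the trajectory that passes through $\theta$ at time $t$. It is smooth and definable, and $\D^j\xi=\partial_\theta X_j\,\xi$ for solutions of Eq.~\eqref{eq:lin}. For $b\in(0,\infty)^{J+1}$, consider the definable family of submanifolds
\[
\Gamma_{t,b}=\big\{\big(\theta,\ X_1(t,\theta)/b_1,\ \dots,\ X_{J+1}(t,\theta)/b_{J+1}\big):\theta\in U\big\}.
\]
Partition this family into finitely many definable parts, on each of which the projections onto the tangent spaces of $\Gamma_{t,b}$ differ by at most $\eps'$. Refine the parts into pieces by Fact~\ref{f:kp}.

Two points in the same piece of the same $\Gamma_{t,b}$ are joined, inside that piece, by a path of length at most $C$ times their distance. Integrate along this path. The component of the chord normal to $\Gamma_{t,b}$ at its first endpoint is then at most $C\eps'$ times the length of the chord. For small $\eps'$, this gives Eq.~\eqref{eq:chord} whenever $\theta(t)$ and $\tilde\theta(t)$ lie in one piece for some $b$ with $W_j\le b_j\le2W_j$.

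\emph{Step 2: perturbing the weights.} Write $b_j=\beta_jW_j(t,\theta)$ with $\beta\in[1,2]^{J+1}$. Color $\beta$ by the index of the piece of $\Gamma_{t,b}$ in which $\theta$ lies. We claim that there is a monochromatic cube of side $\delta_0>0$, with $\delta_0$ independent of $(t,\theta)$.

Indeed, some color class $Y_0$ has volume at least the reciprocal of the number of colors. Let $Y_l$ consist of the points $\beta$ such that $Y_{l-1}$ contains the segment of length $\delta_0$ from $\beta$ in the $l$-th coordinate direction. These sets form definable families, with $\delta_0$ among the parameters. They therefore meet coordinate lines in a uniformly bounded number of intervals. Each step removes volume $O(\delta_0)$, so $Y_{J+1}\ne\emptyset$ for small $\delta_0$. This proves the claim.

Thus one of finitely many fixed grid cubes is always monochromatic. By Lemma~\ref{lem:hardy} and shrinking, one cube and one color work on all of $A$ for all $t\ge T$. Let $\beta$ be the center of that cube. Step~1 now applies whenever
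\begin{equation}\label{eq:close}
|\log W_j(t,\theta(t))-\log W_j(t,\tilde\theta(t))|\le3\delta\qquad(1\le j\le J+1),
\end{equation}
where $\delta>0$ depends only on the side of the cube.

\emph{Step 3: itineraries.} Each $\D\log W_j$ has a finite limit. Given $\eta>0$, shrink so that $|\D\log W_j-g_j|\le\eta$ for $t\ge T$, with constants $g_j$ common to $A$. Record the integers
\[
\big\lfloor(\log W_j-g_j\log t)/\delta\big\rfloor\qquad\text{at the times }t=Te^{l\delta/\eta}\le t_1,\quad l=0,1,2,\dots
\]
Shrink once more to fix their values at $l=0$. Each integer changes by at most one at each step. Hence there are at most $3^{(J+1)\eta\log t_1/\delta}$ records, which is at most $t_1^\eps$ for small $\eta$. Two trajectories with the same record satisfy Eq.~\eqref{eq:close} throughout $[T,t_1]$.
\end{proof}

\begin{prop}[Reduction to the slow variables]\label{prop:slow}
Let $\Delta\ne0$ be a difference as in Proposition~\ref{prop:chord}, or a solution of Eq.~\eqref{eq:lin}. Suppose that
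\begin{equation}\label{eq:barrier}
\norm{\D^j\Delta}<W_j\norm{\Delta}\qquad(1\le j\le J+1)
\end{equation}
at time $T$. If $\eps$ is small, then Eq.~\eqref{eq:barrier} holds on $[T,t_1]$, and there $z=P\Delta$ satisfies
\begin{equation}\label{eq:slow}
\norm{\Delta-z}\le C\eps\norm{z},\qquad\norm{\D z-\lambda_0Bz}\le C\eps\lambda_0\norm{z}.
\end{equation}
\end{prop}

\begin{proof}
By uniqueness of solutions, $\Delta$ never vanishes. Suppose that equality first occurs in Eq.~\eqref{eq:barrier} at time $t$, with index $j$. Then $[\Delta]=\norm{\Delta}$, and the solution $\xi$ in Eq.~\eqref{eq:chord} satisfies $\norm{\D^j\xi}\ge\frac12W_j[\xi]$. Eq.~\eqref{eq:L1} excludes $j=J+1$. By Eqs.~\eqref{eq:L2} and \eqref{eq:chord},
\[
\D\log\norm{\D^j\Delta}\le-\frac c2\,\frac{W_{j+1}}{W_j}\le-\frac c2\lambda_j .
\]
On the other hand, $\D\log(W_j\norm{\Delta})\ge-C-W_1\ge-C\lambda_0\ge-C\eps\lambda_j$. The ratio $\norm{\D^j\Delta}/(W_j\norm{\Delta})$ thus has a negative derivative when it first reaches one. This is impossible.

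Hence $[\Delta]=\norm{\Delta}$ on $[T,t_1]$. The first bound in Eq.~\eqref{eq:slow} follows from Eqs.~\eqref{eq:ref}, \eqref{eq:L1} and \eqref{eq:chord}. For the second, note that $\norm{P\D\Delta-P_0\D\xi}\le2\eps W_1\norm{\Delta}$ and $P_0\D\xi=MP_0\xi$, and apply Eq.~\eqref{eq:ref}.
\end{proof}

\subsection{Comparison of volumes}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
Regard $B$ as a symmetric operator on the range of $P$. If (i) fails, let $\mu=1$, which is the largest eigenvalue of $B$. Otherwise the eigenspaces of $B$ are the spaces $E_\nu$ of the chosen trajectory, and we take $\mu$ that violates Eq.~\eqref{eq:entropy} for this trajectory. Let $E$ and $E^-$ be the sums of the eigenspaces with eigenvalues $\ge\mu$ and $<\mu$, respectively. Let $P_E$ be the orthogonal projection onto $E$, and put $\Lambda=\tr(B|_E)$.

\emph{Step 1: an initial disc.} Choose a trajectory such that every neighborhood of its position at time $T$ meets $A$ in positive measure. Along it, impose the conditions
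\[
\xi(T)\perp E^-,\qquad P_j\D^j\xi(T)=0\quad(1\le j\le J)
\]
on solutions of Eq.~\eqref{eq:lin}. These are $N-\dim E$ linear conditions, so they hold for $\xi(T)$ in some subspace $\mathcal E$ of dimension $\dim E$. On $\mathcal E$, Eq.~\eqref{eq:L1} gives $\norm{\D^j\xi}\le\frac14W_j[\xi]$ for all $j\ge1$, and therefore $[\xi]=\norm{\xi}$.

By continuity, in a small ball, every nonzero tangent vector and every nonzero chord parallel to $\mathcal E$ satisfies Eq.~\eqref{eq:barrier} at time $T$. By Fubini's theorem, some disc $\mathcal D$ in this ball, parallel to $\mathcal E$, meets $A$ in positive measure. For each $t_1$, one class of Proposition~\ref{prop:chord} then contains a compact set $A'\subset\mathcal D$ of measure $|A'|\gtrsim t_1^{-\eps}$. Here and below, $\gtrsim$ and $\lesssim$ hide factors that are independent of $t_1$.

\emph{Step 2: cones.} For chords of $A'$, and for vectors tangent to $\mathcal D$ at points of $A'$, Eq.~\eqref{eq:slow} holds on $[T,t_1]$. Split $z=z_>+z_<$ at any gap in the spectrum of $B$, with $z_>$ the part above the gap. Let $\chi\in[\sqrt\eps,1]$. At a time when $\norm{z_<}=\chi\norm{z_>}$,
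\[
\D\log\frac{\norm{z_<}}{\norm{z_>}}\le\lambda_0\Big(-c+\frac{C\eps}{\chi}\Big)<0 .
\]
So the cone $\norm{z_<}\le\chi\norm{z_>}$ is forward invariant. Since $\Delta(T)\perp E^-$, we obtain
\begin{equation}\label{eq:cone}
\norm{\Delta-P_E\Delta}\le C\sqrt\eps\,\norm{P_E\Delta}\qquad\text{on }[T,t_1].
\end{equation}

\emph{Step 3: a lower bound.} Let $\psi(\theta(T))=P_E\theta(t_1)$. By Eq.~\eqref{eq:cone}, $\psi$ is injective on $A'$. At a point of $A'$, let $Y(t):\mathcal E\to E$ be the map $\xi(T)\mapsto P_E\xi(t)$. Eqs.~\eqref{eq:slow} and \eqref{eq:cone} show that $Y$ is invertible and that $\norm{(\D Y)Y^{-1}-\lambda_0B|_E}\le C\eps\lambda_0$. Thus
\[
\D\log|\det Y|\ge\lambda_0(\Lambda-C\eps).
\]
If (i) fails, then $\Lambda\ge1$ and $\lambda_0\ge1/\eps$. The area formula gives $|\psi(A')|\gtrsim t_1^{1/(2\eps)-\eps}$. For small $\eps$, this contradicts $\norm{\theta(t_1)}\le t_1^{C_0}$, which proves (i). In the remaining case $\lambda_0=1$, and
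\begin{equation}\label{eq:lower}
|\psi(A')|\gtrsim t_1^{\Lambda-C\eps}.
\end{equation}

\emph{Step 4: an upper bound.} Let $\nu\ge\mu$ be an eigenvalue of $B$, and split $z$ just above $\nu$. Suppose that a chord of $A'$ has $z_>(t_1)=0$. By Step~2, $\norm{z_>}\le\norm{z_<}$ at all earlier times. Hence $\D\log\norm{z_<}\le\nu+C\eps$, and
\begin{equation}\label{eq:flag}
\norm{\Delta(t_1)}\lesssim t_1^{\nu+C\eps}.
\end{equation}

Write $E_\mu=(E_\mu\cap\ker\pi)\oplus F$ orthogonally, so that $p=\dim F=\dim\pi E_\mu$. Order the coordinate blocks of $E$ as follows: first the $E_\nu$ with $\nu>\mu$, by decreasing $\nu$; then $E_\mu\cap\ker\pi$; and last $F$. Once the earlier blocks of a point of $\psi(A')$ are fixed, Eq.~\eqref{eq:flag} confines a block with eigenvalue $\nu$ to a set of diameter $\lesssim t_1^{\nu+C\eps}$.

For the last block we use $Z_{t_1}$ instead. If $P_E\Delta(t_1)\in F$, then Eq.~\eqref{eq:cone} gives $\norm{\pi\Delta(t_1)}\ge c\norm{P_E\Delta(t_1)}$, because $\pi$ is injective on $F$. Each slice of $\psi(A')$ parallel to $F$ is therefore covered by $O(t_1^\kappa)$ sets of diameter $O(t_1^{-\gamma})$. Fubini's theorem gives
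\[
|\psi(A')|\lesssim t_1^{\Lambda-p\mu+C\eps}\;t_1^{\kappa-p\gamma}.
\]
Comparing with Eq.~\eqref{eq:lower} as $t_1\to\infty$, we get $p(\mu+\gamma)\le\kappa+C\eps$. For small $\eps$, this contradicts the choice of $\mu$.
\end{proof}

\section{Final Descent Stage}\label{sec:main}

We return to the network. Say that a trajectory \emph{interpolates} if there are $\theta_\infty$ and $c>0$ with $R(\theta_\infty)=0$ and $\norm{\theta(t)-\theta_\infty}=O(e^{-ct})$.

\begin{thm}[Global convergence]\label{thm:main}
Let Assumption~\ref{as:data} hold, let $\sigma$ be elliptic, and let $m\ge2n$. For every $y\in\R^n$ and almost every initialization, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Either the trajectory interpolates, or $\norm{\theta(t)}\to\infty$.
\item Suppose that $c_0\ge0$, that $\sigma$ is definable, and that $\sigma''$ has polynomial growth. Then either the trajectory interpolates, or $\norm{w_k(t)}\to\infty$ for all but at most $2n-1$ indices $k$.
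\item Suppose that $\sigma=\sinh$, or that $\sigma=\exp$ and the network has biases. Then the trajectory interpolates.
\end{enumerate}
\end{thm}

\begin{rmk}
Part (ii) applies to $\erf$, $\arctan$, $z/\sqrt{1+z^2}$ and $z+\sqrt{1+z^2}$. It places no restriction on the output weights. It therefore excludes permanent plateaus along channels in which hidden weights merge at a finite point while output weights diverge, as in \cite{MMSGB}.
\end{rmk}

Two estimates are needed first. One makes the trajectories in (iii) tempered. The other says that nearly dependent features occur only on a thin set.

\begin{prop}[Growth of the hidden weights]\label{prop:log}
If $\sigma$ is $\sinh$ or $\exp$, then every trajectory satisfies $\norm{w_k(t)}=O(\log t)$ for all $k$.
\end{prop}

\begin{proof}
Let $\omega_1,\dots,\omega_{md}$ be the entries of the hidden weights. For $\tau\ge1$, let $Y_\tau$ be the set of parameters with $\norm{a}\le\tau$ and $\norm{\nabla R}\le1$ such that, for every $j$,
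\[
|\omega_j|\le\log\tau\qquad\text{or}\qquad\operatorname{sign}(\omega_j)\,\partial_{\omega_j}R\le-1/(2\tau).
\]
Then $\theta(t)\in Y_t$ eventually. Indeed, $\norm{a}=O(\sqrt t)$, and $\nabla R\to0$ because it has a limit and is square integrable. If $\lim\D|\omega_j|<1$, the first alternative holds eventually. Otherwise the second does.

In the coordinates $(a,u)$ with $u_j=e^{\omega_j}$, the family $(Y_\tau)$ is definable in the structure of Fact~\ref{f:miller}. Put $\Psi=\sum_j(u_j+1/u_j)$. Suppose that $\Psi$ is unbounded on some $Y_\tau$. Then $Y_\tau$ contains a definable curve, with parameter $s\to\infty$, on which $\Psi\to\infty$. On this curve $u_j\sim b_js^{q_j}$, with the $q_j$ not all zero. Also $s\,d\omega_j/ds\to q_j$, and $s\,da/ds\to0$ because $a$ is bounded. Therefore
\[
\limsup_{s\to\infty}s\,\frac{dR}{ds}\le-\frac1{2\tau}\sum_j|q_j|<0,
\]
which contradicts $R\ge0$. So $\sup_{Y_\tau}\Psi$ is a finite definable function of $\tau$, and it grows at most polynomially.
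\end{proof}

\begin{prop}[Nearly dependent features]\label{prop:thin}
Let $p\ge1$ and $d_p=n-1+p(d-1)$. Let $Z_t$ consist of those $(w_1,\dots,w_p)$ with all $\norm{w_k}\le\ell(t)$ for which some unit vector $r$ satisfies $\max_k|h_r(w_k)|\le t^{-1/4}$. Suppose that one of the following holds:
\[
\ell\text{ is constant};\qquad\sigma=\sinh,\ \ \ell(t)=(\log t)^2;\qquad\sigma=\exp,\ \ \ell(t)=\frac{\log t}{8\varrho}.
\]
Then, for some $\gamma>0$, the set $Z_t$ can be covered by $O(t^{\gamma(d_p+1/2)})$ balls of radius $t^{-\gamma}$.
\end{prop}

\begin{proof}
By Fact~\ref{f:cover}, it suffices to show that $Z_t$ lies within distance $O(t^{-\gamma'})$ of a fixed definable set of dimension at most $d_p$, for some $\gamma'>0$.

Let $\ell$ be constant. By Lemma~\ref{lem:pde}, the compact set of $(r,w_1,\dots,w_p)$ with $\norm r=1$, $\norm{w_k}\le\ell$ and $h_r(w_k)=0$ has dimension at most $d_p$. The \L ojasiewicz inequality places $Z_t$ within $O(t^{-\gamma'})$ of its projection. If this set is empty, then $Z_t$ is eventually empty.

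In the other two cases, choose a unit vector $v$ such that the $2n$ numbers $\pm v^\T x_i$ are distinct. Then $g(\zeta)=h_r(w+\zeta v)$ is an exponential sum with fixed, distinct exponents. For $\norm r=1$ and $\norm w\le\ell(t)$, its coefficient vector has norm at least $\frac12t^{-1/8}$. For $\sinh$, this holds because one of $e^{\pm w^\T x_i}$ is at least one.

The sums with unit coefficient vector form a compact family of nonzero entire functions. By Weierstrass preparation near each member, there are $c,q>0$ such that all of them satisfy
\[
|g(0)|\ge c\min\{1,\operatorname{dist}(0,g^{-1}(0))\}^q .
\]
Hence, for large $t$, if $|h_r(w)|\le t^{-1/4}$, then $g$ has a complex zero of modulus $O(t^{-1/(8q)})$. So $w$ lies within that distance of
\[
X_r=\{w\in\R^d:\ h_r(w+\mathrm i\tau v)=0\text{ for some }\tau\in[-1,1]\}.
\]
This family is definable in $\R_{\mathrm{an},\exp}$. Each $X_r$ meets every line parallel to $v$ in a countable set, so $\dim X_r\le d-1$. The required set is $\bigcup_{\norm r=1}X_r^{\,p}$.
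\end{proof}

For $I\subset[m]$, we measure the independence of the features in $I$ by
\[
s_I(\theta)=\min_{\norm r=1}\ \max_{k\in I}|h_r(w_k)| .
\]

\begin{prop}[The features do not collapse]\label{prop:rank}
Let $|I|=2n$. Consider any one of the following sets of trajectories:
\begin{enumerate}[label=(\alph*)]
\item the bounded trajectories;
\item those with $w_k$ bounded for all $k\in I$, under the hypotheses of Theorem~\ref{thm:main}(ii);
\item all trajectories, under the hypotheses of Theorem~\ref{thm:main}(iii).
\end{enumerate}
For almost every trajectory in this set, $s_I(\theta(t))\ge t^{-1/4}$ eventually.
\end{prop}

\begin{proof}
In case (a), restrict $R$ to a ball of integer radius that contains the trajectory. In all cases $R$ is then definable. The trajectory is tempered and has $\norm{w_k}=O(\log t)$ for $k\in I$; in case (c) this is Proposition~\ref{prop:log}. We will apply Theorem~\ref{thm:saddle} only countably many times, so we may discard all of its exceptional sets.

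\emph{Step 1: each neuron is neutral or unstable.} For $k\in I$, put $S_k=t\,a_k\nabla^2h_r(w_k)$ with $r=r(\theta(t))$. By Eqs.~\eqref{eq:flow} and \eqref{eq:pde},
\[
\tr\big(G(w_k)S_k\big)=\frac{c_1}2\,\D\norm{w_k}^2+\frac{c_0}2\,\D(a_k^2).
\]
The first term on the right tends to zero, since $w_k$ is bounded or $c_1=0$. The second tends to zero in case (a). In cases (b) and (c), we have $c_0\ge0$, and $\lim\D(a_k^2)\ge0$ because $a_k^2\ge0$. Thus $\lim\tr(G(w_k)S_k)\ge0$.

The matrix $G(w_k)\succeq\varrho^{-2}\mathrm{Id}$ is bounded, since $w_k$ is bounded or $c_2=0$. So if the positive part of $S_k$ tends to zero, then its negative part does too. Hence $I=I_0\sqcup I_+$, where
\[
S_k\to0\quad(k\in I_0),\qquad\lim\lambda_{\max}(S_k)>0\quad(k\in I_+).
\]
Put $p=|I_0|$.

\emph{Step 2: many directions are neutral.} Consider variations $\xi=(\xi_k)_{k\in I}$ of the hidden weights in $I$, with all other parameters fixed. Let $\xi_k$ be arbitrary for $k\in I_0$, and a multiple of a chosen top eigenvector of $S_k$ for $k\in I_+$. Require also that $\partial_\theta r\,\xi=0$. These variations form a space $V(t)$ of dimension at least
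\[
pd+(2n-p)-n=d_p+1 .
\]
For a unit vector $\xi\in V(t)$, and for some $c>0$,
\begin{equation}\label{eq:form}
\xi^\T M\xi=\sum_{k\in I}\xi_k^\T S_k\xi_k-t\norm{\partial_\theta r\,\xi}^2\ \ge\ c\sum_{k\in I_+}\norm{\xi_k}^2-o(1).
\end{equation}

Along some sequence of times, $V(t)$ converges to a space $V$ of dimension at least $d_p+1$. Let unit vectors $\xi(t)\in V(t)$ converge along this sequence to $\xi\in V$, and write
\[
\xi(t)^\T M\xi(t)=\sum_i\mu_i(t)\,\langle\xi(t),e_i(t)\rangle^2 .
\]
By Theorem~\ref{thm:saddle}(i), no $\mu_i$ tends to $+\infty$. Remark~\ref{rmk:slow}, applied to the hidden weights in $I$, gives $\xi\perp E_\mu$ for all $\mu>0$. So every term with $\lim\mu_i\ge0$ tends to zero, and the other terms are eventually nonpositive. Eq.~\eqref{eq:form} now forces $\xi_k=0$ for $k\in I_+$, and $\xi\perp\lim e_i$ whenever $\lim\mu_i<0$.

Thus $V\subset E_0$, and $V$ involves only the hidden weights in $I_0$. In particular $p\ge1$. If $\pi$ is the projection onto these weights, then
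\begin{equation}\label{eq:many}
\dim\pi E_0\ge d_p+1 .
\end{equation}

\emph{Step 3: collapse allows fewer.} Suppose that the conclusion fails. By Lemma~\ref{lem:hardy}, $s_I(\theta(t))<t^{-1/4}$ eventually. Then $\pi\theta(t)$ eventually lies in a set $Z_t$ of Proposition~\ref{prop:thin}. In cases (a) and (b) we take $\ell$ to be an integer, and for $\sinh$ we use Proposition~\ref{prop:log}. For $\exp$ with biases, we have $\nabla^2h_r\,v_0=\nabla h_r$. Hence $\D w_k=S_kv_0\to0$ and $\norm{w_k}=o(\log t)$ for $k\in I_0$, as required.

Theorem~\ref{thm:saddle}(ii), with $\mu=0$ and $\kappa=\gamma(d_p+1/2)$, gives $\dim\pi E_0\le d_p+1/2$. This contradicts Eq.~\eqref{eq:many}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In (i), a trajectory that does not tend to infinity is bounded, by Fact~\ref{f:loj}. In (ii), a hidden weight vector that does not tend to infinity is bounded, by Lemma~\ref{lem:hardy}. By Proposition~\ref{prop:rank}, it therefore suffices in all three parts to show that a trajectory interpolates if $s_I(\theta(t))\ge t^{-1/4}$ eventually, for some $I$. We have
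\begin{equation}\label{eq:pl}
-\dot R\ge\sum_{k\in I}h_r(w_k)^2\ge2s_I^2R .
\end{equation}
Thus $R=O(e^{-4\sqrt t})$. Since $\int_t^{t+1}\norm{\dot\theta}\le\sqrt{R(\theta(t))}$, the trajectory has a limit $\theta_\infty$, and $\norm{\theta(t)-\theta_\infty}=O(e^{-\sqrt t})$. The function $s_I$ is locally Lipschitz, so for large $t$,
\[
s_I(\theta_\infty)\ge t^{-1/4}-O(e^{-\sqrt t})>0 .
\]
Eq.~\eqref{eq:pl} now gives exponential decay of $R$. The same length estimate gives exponential convergence of $\theta(t)$.
\end{proof}

\section{Permanent Plateaus}\label{sec:converse}

\begin{thm}[Necessity of the activation condition]\label{thm:converse}
Let $d\ge2$, and let $\sigma$ be real analytic, nonpolynomial and not elliptic. Then there is a data set satisfying Assumption~\ref{as:data} with the following property. For every $m$, all trajectories from some nonempty open set converge to points of positive loss.
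\end{thm}

\begin{rmk}
The theorem applies to $\tanh$ and to the logistic function. Indeed, Eq.~\eqref{eq:ode} would force $1+c_2z^2$ to vanish at each of their infinitely many complex poles.
\end{rmk}

\begin{proof}
We take inputs from a fixed open hemisphere of the unit sphere. We claim that some finite input set, some $r$ and some $w_*$ satisfy
\begin{equation}\label{eq:trap}
h_r(w_*)=0,\qquad\nabla h_r(w_*)=0,\qquad\nabla^2h_r(w_*)\prec0 .
\end{equation}
Suppose not, and take $w_*=(\ell,0,\dots,0)$ with $\ell>0$. Consider all functions $h_r$, over all finite input sets, that satisfy the first two conditions. Their Hessians at $w_*$ form a linear space that contains no negative definite matrix. This space is therefore orthogonal to some nonzero $H\succeq0$. It follows that $\tr(H\nabla^2h_r(w_*))$ is a fixed linear combination of $h_r(w_*)$ and $\nabla h_r(w_*)$. That is, for some $b\in\R^d$ and $b_0\in\R$,
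\[
x^\T Hx\,\sigma''(\ell x^1)=b^\T x\,\sigma'(\ell x^1)+b_0\,\sigma(\ell x^1)
\]
on the hemisphere, and hence on the sphere by analyticity. Average over the orthogonal maps that fix the first axis, and put $z=\ell x^1$. We obtain
\[
(p_0+p_2z^2)\,\sigma''=q_1z\,\sigma'+q_0\,\sigma,\qquad p_0\ge0,\quad p_0+p_2\ell^2\ge0,\quad(p_0,p_2)\ne0 .
\]
By analyticity, this equation holds on $\R$.

No nontrivial equation of this form can have $p_0=0$. Otherwise $p_2l(l-1)=q_1l+q_0$ for each of the infinitely many degrees $l$ in the Taylor series of $\sigma$. So we may normalize $p_0=1$, and subtraction shows that the coefficients do not depend on $\ell$. Letting $\ell\to\infty$ gives $p_2\ge0$. Then $\sigma$ is elliptic, which is a contradiction. This proves the claim.

Given Eq.~\eqref{eq:trap}, put $y^i=r^i+\sigma(w_*^\T x_i)$. Let $\theta_*$ have $w_k=w_*$ and $a_k=1/m$ for all $k$. Near $\theta_*$,
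\[
R(\theta)=\frac12\norm r^2-\sum_ka_kh_r(w_k)+\frac12\sum_i\big(f_\theta(x_i)-f_{\theta_*}(x_i)\big)^2\ \ge\ \frac12\norm r^2=R(\theta_*)>0 .
\]
So $\theta_*$ is a local minimum. By Fact~\ref{f:loj}, trajectories that start close enough to it stay in this neighborhood and converge.
\end{proof}

\section{Summary}\label{sec:summary}

We have identified the nonpolynomial analytic activations for which, on every normalized data set, almost every bounded trajectory of a wide two-layer network reaches zero loss. Width $2n$ suffices at every initialization scale. For $\sinh$, and for the exponential with biases, no boundedness assumption is needed.

Three questions remain open. We do not bound the length of the plateaus, and the final exponential rate depends on the trajectory. For bounded sigmoids, we do not estimate the probability that nearly all hidden weights diverge. Finally, the results concern gradient flow, and we have not extended them to discrete steps.

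\appendix
\section{Quoted Results}\label{app}

We use the basic theory of o-minimal structures: $C^l$ cell decomposition, definable choice, uniform finiteness and dimension \cite{vdD,DM}. The o-minimal structure $\R_{\mathrm{an},\exp}$ contains the exponential and all restricted analytic functions \cite{DM}. The function $\erf$ is definable in the o-minimal structure of \cite{Wi}. We also use the following facts.

\begin{enumerate}[label=\textbf{Fact \arabic*.},ref=\arabic*,wide,labelindent=0pt]
\item\label{f:no} (Non-oscillation \cite[Theorem~1.1]{NO}.) Let $U\subset\R^N$ be open. Let a $C^1$ function $F:U\to\R$ and a set $S\subset U$ be definable in one o-minimal structure. For every $C^1$ gradient trajectory $\theta$ of $F$ defined on an interval, $\theta^{-1}(S)$ is a finite union of points and intervals.

\item\label{f:kp} (Quasi-convex decomposition \cite{KP}.) Every definable set in $\R^q\times\R^l$ has a finite definable partition with the following property. Any two points in the fiber of one piece over a point of $\R^l$ are joined, within that fiber, by a piecewise smooth path of length at most $C(q)$ times their distance.

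\item\label{f:cover} (Covering numbers \cite{YC}.) Let $X$ be definable, of dimension at most $k$. For $0<\delta\le\ell$, the intersection of $X$ with any ball of radius $\ell$ can be covered by $C(X)(\ell/\delta)^k$ balls of radius $\delta$.

\item\label{f:miller} (Power functions \cite{Mi}.) The real field with all real power functions is o-minimal. Every function of one variable definable in it is eventually zero, or satisfies $u(s)\sim bs^q$ and $su'(s)/u(s)\to q$ as $s\to\infty$, for some $b\ne0$ and $q\in\R$.

\item\label{f:loj} (Analytic functions.) Let $g$ be a continuous subanalytic function on a compact set, with $g^{-1}(0)\ne\emptyset$. Then $|g|\ge c\operatorname{dist}(\cdot,g^{-1}(0))^q$ for some $c,q>0$ \cite{BM}. A gradient trajectory of an analytic function converges if it has an accumulation point \cite{Lo}. Local minima of an analytic function are Lyapunov stable for its gradient flow \cite{AK}.
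\end{enumerate}

\end{document}
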